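\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Condorcet methods that protect voters' first choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A voting method satisfies the Strong Favorite Betrayal Criterion (SFBC) if a voter can always obtain her best available outcome with her favorite alone in first place. Condorcet methods are commonly said to fail this criterion. We show that, for deterministic methods with strict rankings, the answer depends on the number of candidates. With four candidates and an odd number $n\ge27$ of voters, every Condorcet method fails. With six or more candidates there is an anonymous Condorcet method that satisfies SFBC for every $n$, and with twelve or more it can always elect from the Smith set. The five-candidate case remains open for odd $n$. No such method can be linear in Small's sense, however its ties are broken. For a fixed number of candidates, at least six, and odd $n$, the least number of linear tests that determine the winner of such a method is $\Theta(n)$. Finally, if ballots may contain equal rankings and sincere preferences are strict, the weaker Favorite Betrayal Criterion is compatible with the Condorcet criterion for every number of candidates.
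\end{abstract}

\tableofcontents

\section{Introduction}

The Gibbard--Satterthwaite Theorem \cite{gibbard,satterthwaite} implies that a reasonable ranked method with three or more candidates must sometimes reward an insincere ballot. It does not say which part of the ballot must be insincere. Small \cite{small} asked which methods spare the first place, and studied the following two criteria.

\begin{definition}
A method satisfies the \textbf{Strong Favorite Betrayal Criterion} (SFBC) if, for every voter, every sincere ranking and all ballots of the other voters, the best outcome she can obtain is obtained by some ballot that lists her favorite alone in first place. It satisfies the \textbf{Favorite Betrayal Criterion} (FBC) if this holds when other candidates may share first place with her favorite.
\end{definition}

Small argued that the main families of methods satisfying SFBC are point systems that give the first two places equal weight. He worked with methods defined by finitely many linear inequalities, and expected most of his conclusions to survive without that assumption.

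Here we ask whether SFBC can be combined with a demand that such point systems are far from meeting. A \emph{Condorcet winner} beats every other candidate in a pairwise majority vote, and a \emph{Condorcet method} elects this candidate whenever one exists. The usual answer is no, and with three candidates the reason is short. Suppose that the ballots are $abc$, $bca$, $cab$, and that $a$ wins. The second voter can elect $c$ by voting $cba$, but both ballots that begin with $b$ elect $a$.

The usual source for the incompatibility is an argument of Venzke \cite{venzke}, which we cite from memory. It concerns three candidates, and uses tied preferences and a symmetric treatment of tied outcomes. Smith and Ossipoff \cite{smith} survey the methods known to satisfy FBC, and Lieberman and Jones \cite{lieberman} find that all the multiwinner rules they examine fail a version of it. We know of no earlier Condorcet method satisfying either criterion for a fixed number of candidates greater than two, and of no earlier impossibility proof for four candidates that covers all deterministic methods.

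It is tempting to extend the three-candidate example by adding hopeless candidates. This does not work directly, because the voter may move those candidates around, and the method may respond. We show that one extra candidate is too few to exploit this freedom and that three are enough. For $m$ candidates, $n$ voters and deterministic methods, our results are as follows. The first four concern strict rankings.
\begin{enumerate}
\item For $m=4$ and odd $n\ge27$, no Condorcet method satisfies SFBC. No symmetry or monotonicity is assumed (Theorem \ref{thm:four}).
\item For $m\ge6$, an anonymous Condorcet method satisfies SFBC for every $n$. For $m\ge7$ it can meet all of Small's criteria except Linearity, with Neutrality required where the first-place totals are distinct. For $m\ge12$ it can also always elect from the Smith set (Theorems \ref{thm:six} and \ref{thm:smith}).
\item For $m\ge3$, no linear Condorcet method satisfies SFBC for all $n$. For fixed $m\ge6$ and odd $n$, the least number of linear tests needed to determine the winner is $\Theta(n)$ (Theorems \ref{thm:linear} and \ref{thm:tests}).
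\item For $m\ge3$ and odd $n\ge9$, no Condorcet method protects the first two places, or the last place (Theorem \ref{thm:last}).
\item If ballots may contain equal rankings and sincere preferences are strict, an anonymous Condorcet method satisfies FBC for all $m\ge3$ and all $n$ (Theorem \ref{thm:equal}).
\end{enumerate}
Thus, for strict rankings and methods that must work for every $n$, only $m=5$ is left undecided. We have not been able to settle it. The dependence on $m$ runs opposite to that in Moulin's no-show theorem \cite{moulin}, where three candidates are possible and four or more are not.

A word on what these examples mean. They settle cycles with a checksum, an idea taken from the modulo games of implementation theory \cite{saijo}. The difficulty here is that a voter must control the checksum without creating an unwanted Condorcet winner or changing who is eligible to win. Finding her best ballot may require exact knowledge of the other ballots, so we do not propose these methods for public elections. They mark the limit of what an impossibility theorem can say, and Theorem \ref{thm:tests} shows that their complexity cannot be avoided.

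\section{Ballot Design}

Except in Section \ref{sec:equal}, a ballot is a strict ranking of all $m\ge3$ candidates, so FBC and SFBC coincide. A \emph{profile} assigns a ballot to each of the $n$ voters. A method selects one winner at every profile. SFBC is required at all profiles, including those where a tie has to be broken.

\section{Criteria}

We use the following criteria only where we say so. The first four are adapted from \cite{small}. His fifth, Decisiveness, is automatic for us.
\begin{enumerate}
\item Anonymity: The winner depends only on the \emph{tallies} $P(\sigma)$, the numbers of voters casting each ballot $\sigma$.
\item Neutrality: Renaming the candidates renames the winner. We require this at profiles where the first-place totals are pairwise distinct. Some exception is unavoidable, since an anonymous method cannot choose neutrally when all tallies are equal. Ours, like Small's ties, lies in finitely many hyperplanes.
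\item No Turnout Quota: Multiplying all tallies by a positive integer does not change the winner.
\item Linearity: There is one finite list of nonzero linear forms in the tallies, serving for all $n$, whose signs determine the winner whenever none of them vanishes. When one vanishes, the winner may be chosen in any way. These are essentially the hyperplane rules of \cite{mossel}.
\item Pareto: The winner is \emph{undominated}, that is, no other candidate is above her on every ballot.
\item Smith: The winner belongs to the \emph{Smith set}, the smallest nonempty set of candidates whose members all beat all nonmembers. This implies the Condorcet criterion.
\end{enumerate}

\section{Outline}

Section \ref{sec:formalism} restates SFBC and describes the profiles used in the lower bounds. Section \ref{sec:four} treats three and four candidates by a counting argument. Section \ref{sec:six} gives a general way to build methods satisfying SFBC, and Section \ref{sec:smith} applies it to the Smith set. Section \ref{sec:linear} concerns Linearity. We then consider equal rankings and other places on the ballot. Each numbered result is stated at the end of the argument that proves it.

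\section{Formalism}\label{sec:formalism}

\subsection{Margins and Achievable Outcomes}

The \emph{margin} $\mu_P(x,y)$ is the number of ballots in $P$ with $x$ above $y$, minus the number with $y$ above $x$. We say that $x$ \emph{beats} $y$ if it is positive. We write $Q$ for the ballots of all voters but one, and $Q+\sigma$ for the profile in which the remaining voter casts $\sigma$. A candidate is \emph{achievable} for this voter if she wins at some $Q+\sigma$.

Suppose that SFBC holds, that $w$ is achievable, and that $y$ is any candidate. Give the voter a sincere ranking with $y$ first and, if $w\ne y$, with $w$ second. Her best achievable outcome is $y$ or $w$, so some ballot with $y$ first elects $y$ or $w$. Conversely, suppose that such a ballot always exists. Take $y$ to be the voter's favorite and $w$ her best achievable outcome. The ballot must elect $w$, because if it elects $y$ then $w=y$. We have shown:

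\begin{lemma}\label{lem:switch}
A method satisfies SFBC if and only if, for every voter, every $Q$, every achievable $w$ and every candidate $y$, some ballot with $y$ first elects $y$ or $w$.
\end{lemma}

\subsection{Frames}

Fix three candidates $a,b,c$. The \emph{type} of a ballot is the order in which it lists these three.

\begin{definition}
Let $g_1,g_2,g_3\ge1$ have sum $g$, and let $n\ge2g+1$ be odd. A \textbf{frame} has $g$ \textbf{active} voters: $g_1$ of type $abc$, $g_2$ of type $bca$ and $g_3$ of type $cab$. Each may cast any ballot of her type. The other voters cast fixed ballots with $a,b,c$ in the first three places. Of these, $g_1-1$ have type $cba$, $g_2-1$ have type $acb$, $g_3-1$ have type $bac$, and the rest form pairs of types $abc$ and $cba$. When $m=3$ we require only that $n\ge2g-3$ be odd.
\end{definition}

Opposite types cancel, so every profile of a frame has
\[
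\mu(a,b)=\mu(b,c)=\mu(c,a)=1 .
\]
Remove an active voter of type $abc$. The remaining ballots have $\mu_Q(a,b)=\mu_Q(b,c)=0$ and $\mu_Q(c,a)=2$. Each of $a,b,c$ beats every further candidate in $Q$ by at least $(g+1)-(g-1)=2$. If the voter now casts a ballot of type $bac$ or $bca$, then $b$ is the Condorcet winner. If she casts one of type $acb$, $cab$ or $cba$, then $c$ is the Condorcet winner.

In particular $b$ is achievable, and only ballots of type $abc$ can elect a candidate other than $b$ and $c$. Applying Lemma \ref{lem:switch} with $(y,w)=(a,b)$, and then with $y=t$, gives the following.

\begin{lemma}\label{lem:frame}
Let a Condorcet method satisfy SFBC. At any profile of a frame, an active voter of type $abc$ has these options.
\begin{enumerate}
\item[(i)] Some ballot of her type with $a$ first elects $a$ or $b$.
\item[(ii)] If $t\notin\{a,b,c\}$ and the current winner is $w\in\{a,t\}$, some ballot of her type with $t$ first elects $t$ or $w$.
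\end{enumerate}
The same holds for the other two types after rotating the names $a\to b\to c\to a$.
\end{lemma}

\section{Three and Four Candidates}\label{sec:four}

Suppose that a Condorcet method satisfies SFBC. If $m=3$, take a frame with $g=3$. Each active voter has only one ballot of her type. By Lemma \ref{lem:frame}(i), the winner lies in each of $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$, which is impossible. This is the familiar argument.

Now let $m=4$ and call the fourth candidate $t$. We will find a set of profiles at which $t$ never wins, and each other candidate wins less than a third of the time.

\subsection{Removing the Fourth Candidate}

Take a frame with $(g_1,g_2,g_3)=(5,4,4)$, which exists for odd $n\ge27$. Call the active voters of types $abc$, $bca$ and $cab$ the $X$-, $Y$- and $Z$-voters. An active voter's ballot is described by her \emph{signal}, the number in $\{0,1,2,3\}$ of candidates she lists above $t$. To \emph{reset} a voter is to change her signal to $0$. Only one ballot of each type has $t$ first. Hence Lemma \ref{lem:frame}(ii) shows that if $t$ wins, she still wins after any active voter is reset.

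Start with all signals $0$. By Lemma \ref{lem:frame}(i), we can give one $X$-voter a nonzero signal so that $t$ does not win. Fix her ballot from now on. Then $t$ cannot win for any signals of the other twelve active voters, since she would still win after we reset all twelve. For these twelve, Lemma \ref{lem:frame} therefore says:
\begin{enumerate}
\item[(A)] An $X$-voter always has a nonzero signal that elects $a$ or $b$. A $Y$-voter has one that elects $b$ or $c$, and a $Z$-voter has one that elects $c$ or $a$.
\item[(B)] Resetting an $X$-voter preserves a win for $a$. Resetting a $Y$-voter preserves a win for $b$, and resetting a $Z$-voter preserves a win for $c$.
\end{enumerate}

\subsection{Counting the Wins}

Suppose that $a$ wins while an $X$-voter $i$ and a $Y$-voter $j$ both have signal $0$. We claim that $i$ has a nonzero signal that elects $b$.

Use (A) to give $j$ a signal that elects $b$ or $c$. The winner is $c$, since by (B) a win for $b$ would survive resetting $j$. Next use (A) to give $i$ a nonzero signal that elects $a$ or $b$. The winner is $b$, since a win for $a$ would survive resetting $i$. Finally reset $j$. By (B) the winner is still $b$, which proves the claim.

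Keep one of the four voters of each type at signal $0$, and let the other nine range over $\{1,2,3\}$. This gives $3^9$ profiles. Fix the six varying signals of the $Y$- and $Z$-voters. For $0\le l\le3$, let $A_l$ be the set of $(x_1,\dots,x_l)\in\{1,2,3\}^l$ such that $a$ wins when the first $l$ varying $X$-voters have these signals and the other $3-l$ have signal $0$.

By (B), every member of $A_{l+1}$ extends a member of $A_l$. By the claim, with $j$ the $Y$-voter kept at $0$, a member of $A_l$ has at most two such extensions. Since $|A_0|\le1$, we get $|A_3|\le8$. So $a$ wins at most $8\cdot3^6$ of the $3^9$ profiles. Rotating the names gives the same bound for $b$ and $c$. But $3\cdot8\cdot3^6<3^9$, and some profile is left without a winner. We conclude:

\begin{theorem}\label{thm:four}
With strict rankings, no Condorcet method satisfies SFBC for $m=3$ and odd $n\ge3$, or for $m=4$ and odd $n\ge27$.
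\end{theorem}

\section{Six or More Candidates}\label{sec:six}

Our methods have two stages. The first names a set of nominees, and the second chooses among them using the last few places of each ballot.

\subsection{Choosing Among Nominees}

A \emph{nomination rule} assigns a nonempty set $F(P)$ of candidates to each profile. We require that it depend only on the proportions of the tallies, and that it commute with renaming the candidates.

\begin{definition}
Let $r<m$. A nomination rule \textbf{leaves $r$ places free} if the following holds for all $Q$, all ballots $\sigma$, all $w\in F(Q+\sigma)$ and all candidates $y$. There are a \textbf{target} $x\in\{y,w\}$ and a way to fill the first $m-r$ places, beginning with $y$, such that $x\in F(Q+\tau)$ for all $r!$ ballots $\tau$ that complete it.
\end{definition}

Let $F$ be such a rule, with $r!\ge m$. Put $\Gamma=\mathbb Z/m\mathbb Z$. Choose distinct labels $v_1,\dots,v_m\in\Gamma$ and a map $h$ from the permutations of $r$ objects onto $\Gamma$.

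Given $P$, let $\rho$ list the candidates by decreasing first-place total, with ties broken alphabetically. Comparing the order of the last $r$ candidates of a ballot $\tau$ with their order in $\rho$ gives a permutation $\tau_\rho$ of $r$ objects. Define the \emph{checksum}
\begin{equation}\label{eq:checksum}
H(P)=\sum_\tau P(\tau)\,h(\tau_\rho)\in\Gamma .
\end{equation}
If $H(P)=v_j$ and the $j$th candidate of $\rho$ is in $F(P)$, elect her. In every other case elect the first member of $F(P)$ in $\rho$. This method is anonymous. It is neutral when the first-place totals are distinct, because alphabetical order is then not used.

To check SFBC, let $w$ be achievable and let $y$ be any candidate. Then $w\in F(Q+\sigma)$ for some $\sigma$, so we have a target $x$ and $r!$ ballots $\tau$ as in the definition. All of them begin with $y$, so they all produce the same list $\rho$. On these ballots $H(Q+\tau)$ is a constant plus $h(\tau_\rho)$, and $\tau_\rho$ runs through all permutations. One of the ballots therefore produces the label of $x$ and elects her. Lemma \ref{lem:switch} gives SFBC.

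With more room we can also meet No Turnout Quota. Let $d=\lceil\log_2m\rceil$ and suppose that $r!\ge2^{d+1}$. Take $\Gamma=(\mathbb Z/2\mathbb Z)^d$, and let $h$ take each value at least twice. Before evaluating (\ref{eq:checksum}), divide the tallies by their greatest common divisor. The winner now depends only on proportions. If some tally is odd, the divisor is odd, and the division does not change the checksum. For a given $Q$, at most one ballot $\tau$ makes all tallies of $Q+\tau$ even. The argument above now supplies at least two ballots, and one of them is not this exception. This proves:

\begin{lemma}\label{lem:select}
Let $F$ leave $r$ places free. If $r!\ge m$, some method that always elects from $F$ satisfies SFBC, Anonymity and Neutrality. If $r!\ge2^{\lceil\log_2m\rceil+1}$, it can also satisfy No Turnout Quota.
\end{lemma}

\subsection{Three Places Are Enough to Fix}

Let $F(P)$ consist of the Condorcet winner if there is one, and of all undominated candidates otherwise. We show that $F$ leaves $m-3$ places free. Let $w\in F(Q+\sigma)$ and $y$ be given. A candidate listed first on a ballot is undominated. So $y$ is a valid target whenever the ballots under consideration begin with $y$ and create no Condorcet winner other than $y$. If we specify fewer than three places, the rest of the three may be filled arbitrarily.

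\emph{Case 1: $w$ is the Condorcet winner of $Q+\sigma$.} If $w=y$, every ballot beginning with $y$ keeps her the Condorcet winner. Otherwise consider the ballots beginning with $y,w$. With each of them $w$ beats everyone except possibly $y$, so only $w$ or $y$ can be the Condorcet winner. The margin between these two is the same for all such ballots. If $w$ beats $y$, the target is $w$. If not, the target is $y$.

\emph{Case 2: $Q+\sigma$ has no Condorcet winner.} Put
\begin{equation}\label{eq:U}
U=\{z:\ \mu_Q(z,x)\ge0\text{ for all }x\}.
\end{equation}
Only members of $U$ can become the Condorcet winner when a ballot is added to $Q$. Any two members of $U$ are tied in $Q$. If $y\in U$ or $U$ is empty, all ballots beginning with $y$ serve for the target $y$.

Otherwise let $z$ be the member of $U$ listed highest on $\sigma$. She is not the Condorcet winner of $Q+\sigma$, so $\mu_{Q+\sigma}(z,s)\le0$ for some $s\ne z$. Since $\mu_Q(z,s)\ge0$, the ballot $\sigma$ lists $s$ above $z$. Hence $s\notin U$ and $\mu_Q(z,s)\le1$. Consider the ballots beginning with $y,s,z$, or with $y,z$ if $s=y$. With any of them $z$ fails to beat $s$, and every other member of $U$ loses to $z$. There is no Condorcet winner, and the target is $y$.

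This proves the claim. We have $(m-3)!\ge m$ for $m\ge6$. The second inequality of Lemma \ref{lem:select} reads $(m-3)!\ge16$ for $m=7,8$, and follows from $(m-3)!\ge4m$ for $m\ge9$. We obtain our main example.

\begin{theorem}\label{thm:six}
For every $m\ge6$ there is a Condorcet method on strict rankings that satisfies SFBC, Anonymity and Pareto for all $n$, and is neutral wherever the first-place totals are distinct. For $m\ge7$ it can also satisfy No Turnout Quota.
\end{theorem}

First and second place differ sharply in these methods. If a majority of the ballots begin with $a,b$, then $a$ wins, and if those ballots are changed to begin with $b,a$, then $b$ wins.

When $n$ is even, the margins between distinct candidates in $Q$ are odd, so $|U|\le1$. It then suffices to fix $y,s$ in Case 2, and $m-2$ places are free. As $3!\ge5$, the first assertion of Theorem \ref{thm:six} also holds for $m=5$ and even $n$.

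\section{The Smith Set}\label{sec:smith}

When there is a cycle, the method above may elect a candidate who loses every pairwise contest. We would like to nominate only members of the Smith set. But membership may depend on a chain of close contests running through the whole ballot, which would leave no places free. We therefore nominate only candidates whose membership has a short proof.

Write $x\succeq y$ if $\mu_P(x,y)\ge0$, so that $x\succeq x$. Put $k=\lfloor\log_2(m+1)\rfloor$.

\begin{definition}
A \textbf{team} with \textbf{leader} $c$ is a set $S$ of at most $k$ candidates such that $c\in S$, $c\succeq s$ for all $s\in S$, and every candidate $v$ has some $s\in S$ with $s\succeq v$. We let $G(P)$ be the set of candidates $w$ for whom there is a chain
\[
w\succeq x_1\succeq x_2\succeq c
\]
ending at the leader of a team. Repetitions in the chain are allowed.
\end{definition}

A member of $G(P)$ reaches every candidate by a chain of relations $\succeq$. No such chain can enter the Smith set from outside, so $G(P)$ is contained in the Smith set.

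\subsection{Teams Exist}

We use the standard halving argument for dominating sets in tournaments; the leader it produces is like a Banks winner \cite{banks}. Let $R_0$ be the set of all candidates. If $R_{j-1}$ is nonempty, choose $z_j\in R_{j-1}$ who is beaten by at most $(|R_{j-1}|-1)/2$ of its members. Averaging shows that one exists. Let $R_j$ be the set of those members of $R_{j-1}$ who beat $z_j$. Stop at the first $j$ for which $R_j$ is empty.

Each step at least halves $|R_i|+1$, so $2^j\le m+1$ and $j\le k$. The last choice $z_j$ beats all earlier choices. Every candidate $v$ is discarded at some step $i$, and then $z_i\succeq v$. Thus $\{z_1,\dots,z_j\}$ is a team with leader $z_j$, and $G(P)$ is nonempty.

If $u$ is above $w$ on every ballot, then $\mu_P(u,v)\ge\mu_P(w,v)$ for all $v$. So $u$ can replace $w$ at the start of a chain, and
\begin{equation}\label{eq:pareto}
w\in G(P)\text{ and }u\text{ dominates }w\quad\Longrightarrow\quad u\in G(P).
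\end{equation}
Consequently the set $F(P)$ of undominated members of $G(P)$ is nonempty. This is our nomination rule.

\subsection{Raising a Candidate}

Let $w\in G(P)$, with a chain to the leader $c$ of a team $S$. Obtain $P'$ by moving $y$ to the top of one ballot. The only relations that can be lost have the form $u\succeq y$ with $u\ne y$.

Suppose first that $S$ is still a team with leader $c$ in $P'$. If the chain avoids $y$, it survives and $w\in G(P')$. If it contains $y$, the part from the last occurrence of $y$ onward survives, and $y\in G(P')$.

Suppose instead that one of the team conditions fails in $P'$. Then either $c\succeq y$ has been lost, or no member of $S$ has $s\succeq y$. In both cases $y\succeq c$ in $P'$. Let $c'$ be a leader in $P'$. If $c'=y$, then $y\in G(P')$. Otherwise some $s\in S$ had $s\succeq c'$ in $P$, and this relation survives. If $s=y$, it already shows that $y\in G(P')$. If $s\ne y$, then $c\succeq s$ survives too, and $y\succeq c\succeq s\succeq c'$ in $P'$. We have shown:

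\begin{lemma}\label{lem:raise}
If $w\in G(P)$ and $P'$ is obtained by moving $y$ to the top of one ballot, then $w\in G(P')$ or $y\in G(P')$. This includes the case $y=w$.
\end{lemma}

\subsection{Most of the Ballot Is Free}

Let $w\in F(Q+\sigma)$ and $y$ be given. Move $w$ to the top of $\sigma$, then move $y$ to the top, and call the result $\tau$. By two applications of Lemma \ref{lem:raise}, $G(Q+\tau)$ contains $y$ or $w$. Choose the target $x=y$ if it contains $y$, and $x=w$ otherwise. In the second case $w$ is in second place on $\tau$, and by (\ref{eq:pareto}) she is not dominated by $y$.

Take a chain and a team showing that $x\in G(Q+\tau)$. Together they involve a set $C$ of at most $k+3$ candidates. Consider any ballot $\tau'$ that begins with $y$ and continues with $C\setminus\{y\}$ in the order given by $\tau$. A member of $C$ remains above every candidate she was above on $\tau$. So every relation $u\succeq v$ with $u\in C$ survives. The chain and team use only such relations, and hence $x\in G(Q+\tau')$. Moreover $x$ is undominated: either she is first on $\tau'$, or she is second and is still not dominated by $y$.

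Thus $F$ leaves $r=m-k-4$ places free. For $12\le m\le14$ we have $k=3$, and for $k\ge4$ we have $m\ge2^k-1\ge2k+6$. So $m\ge12$ implies $r\ge m/2-1\ge5$, and
\[
2^{\lceil\log_2m\rceil+1}<4m\le8r+8\le r! .
\]
Lemma \ref{lem:select} now gives the following theorem.

\begin{theorem}\label{thm:smith}
For every $m\ge12$ there is a method on strict rankings that satisfies SFBC, Smith, Pareto, Anonymity and No Turnout Quota for all $n$, and is neutral wherever the first-place totals are distinct.
\end{theorem}

\section{Linearity and SFBC}\label{sec:linear}

Our methods are not linear. We first show that this is necessary, and then measure how far from linear they must be.

\subsection{No Finite List of Inequalities Suffices}

Suppose that an anonymous, linear Condorcet method satisfies SFBC for all $n$. Fix $a,b,c$ and extend the map
\[
\pi(P)=\bigl(\mu_P(a,b),\mu_P(b,c),\mu_P(c,a)\bigr)
\]
linearly to all real tally vectors. Add its three coordinates to the method's list of forms. The forms in the list that vanish on $\ker\pi$ can be written $\ell\circ\pi$. The planes $\ell=0$ divide $\mathbb R^3$ into open cones, which we call \emph{chambers}.

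Choose a profile $B\in\ker\pi$ with all tallies positive, in which $a,b,c$ beat all further candidates, and at which none of the remaining forms vanishes. This is possible because the first two conditions define a nonempty open cone in the rational subspace $\ker\pi$, and the third removes finitely many proper subspaces. Let $D$ be an integer vector with $\pi(D)$ in a chamber. For all large integers $\lambda$, the winner at $\lambda B+D$ depends only on that chamber. Every triple of odd integers has the form $\pi(D)$, so each chamber has a winner.

Consider two chambers sharing a two-dimensional wall in a plane $\ell=0$. Suppose that they have different winners, $i$ where $\ell>0$ and $j$ where $\ell<0$. We claim that
\begin{equation}\label{eq:wall}
\text{every $y\ne i$ is first on some ballot $\sigma$ that minimizes $\ell(\pi(\sigma))$.}
\end{equation}
This is Small's condition on normal vectors \cite[Theorem 1]{small}. We prove it in a way that does not depend on how ties are broken.

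Suppose that all ballots beginning with some $y\ne i$ exceed the minimum by at least $\delta>0$. There is a constant $M$ such that every point of the plane is within distance $M$ of an odd triple $u$ with $-M<\ell(u)<0$. Fix an integer $s>M/\delta$. Choose $u$ near a point far out along a ray in the interior of the wall, so that changing $s$ ballots cannot carry $u$ across any other plane. Take $D$ with $\pi(D)=u$, and take $\lambda$ large. Then $j$ wins at $\lambda B+D$, and at least $s$ voters cast a minimizing ballot. By Lemma \ref{lem:switch}, we can switch $s$ of them, one at a time, to ballots beginning with $y$, keeping the winner in $\{j,y\}$. But $\ell$ rises by more than $M$, so the final winner is $i$. This contradiction proves (\ref{eq:wall}).

If a wall meets the open positive octant, then $\ell$ has coefficients of both signs. After rotating the names and possibly negating $\ell$, we may suppose that the coefficient of $\mu(a,b)$ is positive and that of $\mu(b,c)$ is negative. Every minimizing ballot then has $b$ above both $a$ and $c$, since otherwise moving $b$ to the top would lower $\ell$. So neither $a$ nor $c$ is first on a minimizing ballot. They cannot both equal $i$, so by (\ref{eq:wall}) the winner does not change across this wall. All chambers of the positive octant therefore have the same winner $w$.

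Now cross a wall of the octant in the plane $\mu(a,b)=0$. On the other side $b$ is the Condorcet winner. No ballot minimizing $\mu(a,b)$ begins with $a$, so (\ref{eq:wall}) gives $w\in\{a,b\}$. The other two faces give $w\in\{b,c\}$ and $w\in\{c,a\}$, a contradiction.

\begin{theorem}\label{thm:linear}
For $m\ge3$, no anonymous, linear Condorcet method on strict rankings satisfies SFBC for all $n$, however its ties are broken.
\end{theorem}

\subsection{The Number of Inequalities Needed}

For a fixed $n$, say that an anonymous method \emph{uses $K$ tests} if the signs ($-$, $0$ or $+$) of $K$ affine functions of the tallies determine its winner at every profile. Tests used to break ties are counted.

The method of Theorem \ref{thm:six} with $\Gamma=\mathbb Z/m\mathbb Z$ uses at most $m\cdot m!\cdot n+3m^2$ tests. The signs of $\mu(x,y)$, of $\mu(x,y)-n$, and of the differences of first-place totals determine $F$ and $\rho$. For each of the $m!$ lists $\rho$, evaluate (\ref{eq:checksum}) as an integer, with $h$ taking values in $\{0,\dots,m-1\}$, and compare it with $0,1,\dots,(m-1)n$.

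For the lower bound, let $n$ be odd and let a Condorcet method satisfying SFBC use $K$ tests. Put $N=\lfloor(n-1)/m!\rfloor$. We show that $K\ge(N+1)/3$. This is clear if $N=0$, since the method is not constant, so suppose that $N\ge1$.

There are $T=m!/6$ ballots of each type. For each of the types $abc$, $bca$, $cab$, choose a \emph{base} ballot and one \emph{probe} voter who casts it. For each of the other $T-1$ ballots $\sigma$ of that type, take a block of $N$ voters. Let $J_\sigma$ of them cast $\sigma$ and the rest cast the base ballot. The numbers $J_\sigma$ are independent and uniform on $\{0,\dots,N\}$. In all we have $g=3+3(T-1)N\le3TN$ voters, and $2g+1\le n$. We can therefore make them the active voters of a frame.

Consider one test $L$. Let $\Delta$ be the largest absolute change in $L$ caused by replacing a base ballot with another ballot of the same type. If $\Delta=0$, no probe can change $L$ while keeping her type. Otherwise let $\sigma$ attain $\Delta$, and fix all the block numbers but $J_\sigma$. As $J_\sigma$ varies, $L$ moves in equal steps of size $\Delta$. So $|L|\le\Delta$ with probability at most $3/(N+1)$. When $|L|>\Delta$, no single probe can change the sign of $L$ while keeping her type.

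If $3K<N+1$, there is thus a profile at which no single probe can change any sign while keeping her type. None of them can then change the winner in this way. Lemma \ref{lem:frame}(i) puts the winner in each of $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$, which is impossible. Since $N+1\ge n/m!$, we have:

\begin{theorem}\label{thm:tests}
Let $m\ge6$ and let $n$ be odd. The least number $K$ of tests used by an anonymous Condorcet method on strict rankings that satisfies SFBC obeys
\[
\frac{n}{3\,m!}\;\le\;K\;\le\;m\cdot m!\cdot n+3m^2 .
\]
The lower bound also holds for any such method with fewer candidates.
\end{theorem}

\section{FBC \textit{vs.}\ SFBC}\label{sec:equal}

Now let a ballot be any weak order, including the one that ties all candidates. Sincere preferences remain strict. A pair tied on a ballot contributes $0$ to its margin. The proof of Lemma \ref{lem:switch} applies to FBC if ``with $y$ first'' is read as ``with nobody above $y$.''

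Number the candidates $c_1,\dots,c_m$. The \emph{length} of a ballot is its number of indifference classes. Elect the Condorcet winner if there is one. Otherwise elect $c_j$, where $1\le j\le m-1$ and $j$ is congruent modulo $m-1$ to the sum of the lengths of all ballots.

Fix $Q$, an achievable $w$ and a candidate $y$, and define $U$ by (\ref{eq:U}). As before, only members of $U$ can become the Condorcet winner. If $y\in U$, listing $y$ alone in first place elects her. If some candidate has margins of at least $2$ over all others in $Q$, she is $w$ and every ballot elects her.

In the remaining cases we write the candidates in a row beginning with $y$. We form ballots by putting $>$ or $=$ in each of the $m-1$ gaps, with one gap prescribed.
\begin{itemize}
\item If $U$ is empty, use any such row and prescribe $=$ in the first gap.
\item If $U$ contains distinct candidates $z,z'$, begin with $y,z,z'$ and prescribe $z=z'$. Then $z$ does not beat $z'$, and no other member of $U$ beats $z$.
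\item If $U=\{z\}$, choose $s\ne z$ with $\mu_Q(z,s)\le1$. Begin with $y,s,z$, or with $y,z$ if $s=y$, and prescribe $s>z$. Then $z$ does not beat $s$.
\end{itemize}
None of these ballots creates a Condorcet winner, and none has anybody above $y$. The $m-2$ free gaps give $m-1$ consecutive lengths, so the voter can elect any of $c_1,\dots,c_{m-1}$. If $y\ne c_m$, she can elect $y$. If $y=c_m$, then $c_m\notin U$ is not achievable, so $w\ne c_m$ and she can elect $w$. This proves:

\begin{theorem}\label{thm:equal}
If ballots are arbitrary weak orders and sincere preferences are strict, then for every $m\ge3$ there is an anonymous Condorcet method that satisfies FBC for all $n$.
\end{theorem}

This method is not neutral, and we make no claim about voters with several tied favorites. The theorem shows that an impossibility proof for FBC with these ballots needs some further assumption.

\section{Least Favorite Promotion}

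Small also proposed protecting the last place on the ballot, so that a voter never needs to promote her least favorite. One might likewise hope to protect the second place along with the first. A variant of the familiar example of ``burying'' a rival shows that extra candidates are of no help with either.

Return to strict rankings, and let $n\ge9$ be odd. Put $a,b,c$ in the first three places of every ballot. Take two voters of each type $abc$, $bca$, $cab$, one of each type $acb$, $bac$, $cba$, and the rest in opposite pairs. Again $\mu(a,b)=\mu(b,c)=\mu(c,a)=1$. The winner $w$ lies outside one of $\{a,b\}$, $\{b,c\}$, $\{c,a\}$. By rotating the names, suppose that $w\notin\{a,b\}$.

Remove a voter of type $acb$. Then $\mu_Q(a,b)=0$, and $b$ beats all candidates other than $a$ by at least $2$. So every ballot with $b$ above $a$ makes $b$ the Condorcet winner. If this voter sincerely ranks $w$ first, $b$ second and $a$ last, she can elect her favorite, but only by listing $a$ above $b$.

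\begin{theorem}\label{thm:last}
For $m\ge3$ and odd $n\ge9$, under every Condorcet method on strict rankings some voter can obtain her best outcome only by listing her least favorite above her second choice. In particular, every best ballot for her is insincere in the last place and in at least one of the first two places.
\end{theorem}

\section{Conclusions}

With strict rankings, the Condorcet criterion and SFBC can hold together for all electorates when there are six or more candidates, and cannot when there are three or four. The protection cannot be extended to the first two places or to the last. From seven candidates on, Linearity is the one criterion of Small's that stands in the way, if equal first-place totals are counted as ties. For a fixed number of candidates, the number of inequalities must grow in proportion to the number of voters when that number is odd.

The main case left open is five candidates with an odd number of voters. Our construction then leaves only two places free, which is too few. Our impossibility proof relies on each type having a single ballot with $t$ first, and that fails as well.

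\end{document}
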